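# MV-Datalog± on Certain Data: Unit Fractions, Least Fixed Points and NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** MV-Datalog± extends Datalog± to Łukasiewicz logic. It reads existential quantifiers as truncated sums and selects preferred models that are supported on the oblivious chase. The language was designed for uncertain observations. We ask what it expresses when no observation is uncertain.

We answer this for constant-free programs whose oblivious chase always terminates, with rules satisfied to degree 1. On certain data, the degree to which a fact is entailed is always 0 or a unit fraction. The Boolean queries of the form "the goal has positive degree in every preferred model" are exactly those of least fixed-point logic. With "some preferred model" they are exactly those in NP. Neither result needs an order on the database, and the rules contain no negation, disjunction or equality. Read classically, the same programs express only Datalog.

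The upper bound for least fixed-point logic rests on a characterisation of entailed degrees by weighted unit propagation. This characterisation also holds for uncertain data, provided the chase is finite, and lets a shortest-path computation decide entailment in place of a linear program.

## 1 Introduction

A rule language for uncertain data will often be run on data that is largely certain, so one wants to know how it behaves there. Lanzinger, Sferrazza and Gottlob (2022) settled this for MV-Datalog, their version of Datalog over Łukasiewicz logic: on certain knowledge it draws the classical conclusions. They then introduced MV-Datalog±, which adds existential quantifiers to rule heads and makes two design choices. The quantifier is *strong*, meaning that it adds up the truth degrees of all witnesses. Reasoning is also confined to *preferred models*, which may only use atoms produced by the oblivious chase.

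Together these choices have a side effect. Suppose a fully true body requires a witness. If the chase offers one candidate, that candidate must be fully true. If it offers two, each can be half true, and the Łukasiewicz conjunction of two half-true atoms is false. A program can therefore notice that a second candidate is *absent*, which is a form of negation.

This raises the question of which queries MV-Datalog± expresses on ordinary databases. Since its semantics is given by linear programs, one might expect arbitrary rational degrees and the counting power of linear programming. We show that the degrees are very restricted, and that the expressive power is that of two familiar classes.

**Related Work.** To our knowledge, the expressive power of MV-Datalog± has not been studied. The later language of Lanzinger, Sferrazza, Wałęga and Gottlob (2024) interprets existential quantifiers as suprema, and its entailment with degree 1 is classical on certain data. Classical existential rules with a terminating oblivious chase add no Boolean queries to Datalog. The argument uses the critical instance of Marnette (2009) and a flattening of Skolem terms (Krötzsch and Rudolph 2011; Zhang, Zhang and You 2015). We reuse it in Lemma 9.

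The two classes we obtain are those of Datalog with unrestricted negation. That language captures least fixed-point logic under the well-founded semantics (Van Gelder 1993), and NP under brave reasoning with stable models (Schlipf 1995). Alviano and Leone (2015) showed that monotone aggregates can simulate negation under a different semantics. Blondeel et al. (2014) placed the main reasoning tasks of propositional fuzzy answer set programming at the first level of the polynomial hierarchy, even with disjunctive heads. A ground MV-Datalog± rule is a disjunctive rule of this kind. Here, however, a fixed program must obtain all its disjunctions from the chase, and we determine which queries it can define.

Blair, Jeroslow and Lowe (1986) proved that the linear relaxation of a set of clauses is feasible exactly when unit resolution does not refute it. Theorem 3 is a weighted version of this fact, and it uses the same device of giving undecided atoms the value 1/2. The resulting algorithm is an application of Knuth (1977).

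**Contributions.** All programs are constant-free. In the last three items, data is certain, rules are satisfied to degree 1, queries are Boolean, and the oblivious chase terminates on every input.

- For every instance with a finite chase, we characterise entailed degrees by weighted unit propagation. Entailment can then be decided with $O(s\log s)$ arithmetic operations on a ground program of size $s$ (Theorem 3, Corollary 4).
- On certain data, the possible entailed degrees are exactly $0,1,\frac12,\frac13,\dots$ (Theorem 5).
- Positive degree in all preferred models captures least fixed-point logic (Theorem 7). A fixed positive threshold is strictly weaker (Proposition 12).
- Positive degree in some preferred model captures NP, and here every fixed positive threshold does too (Theorem 8).

**Structure.** Section 2 fixes notation. Section 3 studies entailed degrees and Section 4 studies expressive power. Section 5 concludes. Proofs of the auxiliary statements are in Appendix A.

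## 2 Preliminaries

**MV-Datalog±.** We follow Lanzinger et al. (2022). A *program* $\Pi$ is a finite set of rules
$$A_1\otimes\dots\otimes A_n\to\exists\mathbf z\,H \qquad (n\ge 1),$$
where $A_1,\dots,A_n,H$ are relational atoms without constants. Nullary predicates are allowed. The tuple $\mathbf z$ lists the variables of $H$ that do not occur in the body, and the rule is *existential* if $\mathbf z$ is non-empty. A truth assignment $\nu$ maps ground atoms to $[0,1]$ and is extended by
$$
\begin{aligned}
\nu(A_1\otimes\dots\otimes A_n)&=\max\{0,\;1-\textstyle\sum_i(1-\nu(A_i))\},\\
\nu(\exists\mathbf z\,H)&=\min\{1,\;\textstyle\sum_{\mathbf c}\nu(H[\mathbf z/\mathbf c])\},\\
\nu(\varphi\to\psi)&=\min\{1,\;1-\nu(\varphi)+\nu(\psi)\}.
\end{aligned}
$$
A *database* $\tau$ assigns rational degrees in $(0,1]$ to finitely many facts. For rational $K\in(0,1]$, a *$K$-fuzzy model* of $(\Pi,\tau)$ agrees with $\tau$ on these facts and gives every grounding of every rule a value of at least $K$.

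**Oblivious Chase.** In each rule $r$, replace every $z\in\mathbf z$ by a term $f_{r,z}(\mathbf x)$, where $\mathbf x$ lists all body variables. The *base* $\mathcal B$ is the least set of atoms that contains the facts of $\tau$ and is classically closed under the resulting rules. It is the result of the oblivious chase, with the terms $f_{r,z}(\dots)$ as *nulls*. An atom is *active* if all its arguments are constants of $\tau$.

A *trigger* is a rule together with a substitution $h$ for its body variables such that all $h(A_i)$ lie in $\mathcal B$. Its *matches* are the atoms of $\mathcal B$ of the form $h'(H)$, where $h'$ extends $h$ to $\mathbf z$. Every trigger has at least one match.

**Preferred Models.** Let $\mathcal B$ be finite. A *based model* is a $K$-fuzzy model that is $0$ outside $\mathcal B$. We write $\mu\le_a\nu$ if $\mu(A)\le\nu(A)$ for all active $A$, and $\mu<_a\nu$ if one of these inequalities is also strict. A based model $\nu$ is *preferred* if no based model $\mu$ has $\mu<_a\nu$. If preferred models exist, the *entailed degree* of an active atom $G$ is
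$$\deg(G)=\min\{\nu(G)\mid\nu\text{ is preferred}\}.$$
The minimum exists by Lemma 1 below.

**Queries on Certain Data.** Fix a finite input signature $\sigma$. A *certain database* $D$ is a database over $\sigma$ in which every fact has degree 1. For certain databases we always take $K=1$. We view $D$ as a structure whose universe is its set of constants $\mathrm{adom}(D)$, which we assume to be non-empty. A *query* is a class of certain databases closed under isomorphism. A program is *terminating* if its base is finite for every $D$. A *goal* is a nullary predicate outside $\sigma$.

We write LFP for least fixed-point logic, which is closed under nested and simultaneous inductions. *Semipositive* Datalog allows inequalities and negated input atoms in rule bodies. We use the following results on finite structures.

- **(F1)** Every LFP sentence is equivalent to one of the form $\exists u\,[\mathrm{lfp}_{R,\mathbf x}\,\varphi](u,\dots,u)$, where $\varphi(R,\mathbf x)$ is first-order and positive in $R$ (Immerman 1986; see Ebbinghaus and Flum 1999).
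- **(F2)** Every query in NP is defined by a sentence $\exists\mathbf S\,\forall\mathbf x\,\exists\mathbf y\,\psi$ with relation variables $\mathbf S$ and quantifier-free $\psi$ (Fagin 1974, in Skolem normal form).
- **(F3)** Stratified Datalog is strictly contained in LFP (Dahlhaus 1987; Kolaitis 1991).
- **(F4)** Semipositive Datalog captures PTIME on databases equipped with a successor relation and its first and last elements (see Dantsin et al. 2001).

## 3 Entailed Degrees

In this section we show that the linear constraints of MV-Datalog± can be solved by propagating upper bounds. We first treat arbitrary databases and arbitrary $K$, assuming only that $\mathcal B$ is finite.

### 3.1 Characterising Entailed Degrees

A *literal* is an atom $A\in\mathcal B$ or its negation $\neg A$. We put $\neg\neg A=A$ and $\nu(\neg A)=1-\nu(A)$. The *clause* of a trigger is the multiset consisting of $\neg h(A_1),\dots,\neg h(A_n)$ and one copy of each match. Repetitions in the body count.

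**Lemma 1.** *A map $\nu\colon\mathcal B\to[0,1]$, extended by $0$, is a based model if and only if it agrees with $\tau$ and $\sum_{\ell\in C}\nu(\ell)\ge K$ for every clause $C$. For every based model $\mu$ there is a preferred model $\nu\le_a\mu$.*

The based models thus form a polytope, and $\deg(G)$ is the minimum of $\nu(G)$ over this polytope.

**Definition 2.** Fix an active atom $G\in\mathcal B$. The *bounds* of literals are the pairs $(a,b)$ generated by the following rules.

1. If $\tau(A)$ is defined, then $(\tau(A),0)$ is a bound of $A$ and $(1-\tau(A),0)$ is a bound of $\neg A$.
2. $(0,1)$ is a bound of $G$.
3. If a clause consists of the occurrences $\ell_0,\dots,\ell_m$, in any order, and $(a_i,b_i)$ is a bound of $\ell_i$ for $1\le i\le m$, then $(1-K+\sum_i a_i,\ \sum_i b_i)$ is a bound of $\neg\ell_0$.

A *conflict* is the sum of a bound of some atom $A$ and a bound of $\neg A$.

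In every bound, $a\ge0$ and $b$ is a non-negative integer. The intended meaning is
$$\nu(\ell)\le a+b\,\nu(G).\tag{1}$$

**Theorem 3.** *Let $\mathcal B$ be finite, let $G\in\mathcal B$ be active, and let $v\in[0,1]$. There is a based model with $\nu(G)\le v$ if and only if $a+bv\ge1$ for every conflict $(a,b)$. Hence, if a based model exists,*
$$\deg(G)=\sup\Big(\{0\}\cup\Big\{\tfrac{1-a}{b}\ \Big|\ (a,b)\text{ is a conflict with }b\ge1\Big\}\Big).$$

*Proof.* By Lemma 1 and induction on Definition 2, every based model satisfies (1) for every bound $(a,b)$ of $\ell$. Adding the inequalities for $A$ and $\neg A$ gives $1\le a+b\,\nu(G)$ for every conflict. This proves necessity.

For sufficiency, let $u(\ell)$ be the infimum of $a+bv$ over the bounds of $\ell$, with $\inf\emptyset=\infty$. The assumption on conflicts and rule 3 give, for all literals and clauses,
$$u(\ell)+u(\neg\ell)\ge1,\qquad u(\neg\ell_0)\le 1-K+\sum_{i=1}^m u(\ell_i).\tag{2}$$
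Define
$$\nu(\ell)=\begin{cases}u(\ell)&\text{if }u(\ell)<\frac12,\\ 1-u(\neg\ell)&\text{if }u(\neg\ell)<\frac12,\\ \frac12&\text{otherwise.}\end{cases}$$
By (2), the first two cases exclude each other. We have $\nu(\neg\ell)=1-\nu(\ell)$, so $\nu$ comes from a map $\mathcal B\to[0,1]$. Inspecting the three cases shows that
$$\nu(\ell)\le u(\ell),\quad\text{with equality whenever }\nu(\ell)<\tfrac12.\tag{3}$$
In particular $\nu(G)\le v$. If $\tau(A)$ is defined, then $\nu(A)\le\tau(A)$ and $\nu(\neg A)\le1-\tau(A)$, so $\nu(A)=\tau(A)$.

Now consider a clause $\ell_0,\dots,\ell_m$ in which $\ell_0$ has the largest value. If another occurrence has value at least $\frac12$, the values sum to at least $1\ge K$. Otherwise $\nu(\ell_i)=u(\ell_i)$ for all $i\ge1$, and (2) and (3) give
$$1-\nu(\ell_0)\le u(\neg\ell_0)\le 1-K+\sum_{i=1}^m\nu(\ell_i).$$
So the clause is satisfied in both cases, and $\nu$ is a based model.

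Finally, if a based model exists, every conflict with $b=0$ has $a\ge1$. The least admissible $v$ is then the stated supremum. ∎

The values $u(\ell)$ are lengths of shortest hyperpaths, which gives an algorithm.

**Corollary 4.** *Suppose that a finite base and its clauses are given, with $s$ atoms and literal occurrences in total. Whether a preferred model exists, and whether $\deg(G)\ge c$ for a given active $G$ and rational $c$, can be decided with $O(s\log s)$ arithmetic operations and comparisons.*

### 3.2 Degrees on Certain Data

For a certain database, the assignment that is $1$ on all of $\mathcal B$ satisfies every clause. Preferred models therefore exist whenever $\mathcal B$ is finite.

**Theorem 5.** *Let $D$ be certain, let $\mathcal B$ be finite, and let $G\in\mathcal B$ be active. If there is no conflict of the form $(0,b)$, then $\deg(G)=0$. Otherwise $\deg(G)=1/k$, where $k\geq 1$ is least such that $(0,k)$ is a conflict. All these values occur.*

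*Proof.* Since $K=1$ and all degrees in $D$ are $1$, the first component of every conflict is an integer. Conflicts with $a\ge1$ do not raise the supremum in Theorem 3. The conflict $(0,0)$ is impossible because a based model exists. The value $0$ occurs for the atom $\mathit{Zero}$ of Section 4.1, and the other values occur in the next example. ∎

**Example 6.** Consider the rules $P(x)\to\exists z\,W(z)$ and $W(z)\to G$ on a certain database with $k\ge1$ facts over $P$. The chase creates nulls $n_1,\dots,n_k$. The constraints are $\sum_i\nu(W(n_i))\ge1$ and $\nu(G)\ge\nu(W(n_i))$ for all $i$. Hence $\deg(G)=1/k$, and adding a certain fact lowers the entailed degree.

## 4 The Expressive Power of MV-Datalog±

We can now state the main results.

**Theorem 7.** *A query $Q$ is definable in LFP if and only if there are a terminating program and a goal $G$ such that, for all certain databases $D$,*
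$$D\in Q\iff\nu(G)>0\text{ in every preferred model }\nu.$$

**Theorem 8.** *Let $c\in(0,1]$ be rational. The following are equivalent for a query $Q$.*

1. *$Q$ is in NP.*
2. *For some terminating program and goal $G$, $D\in Q$ holds exactly when some preferred model has $\nu(G)>0$.*
3. *For some terminating program and goal $G$, $D\in Q$ holds exactly when some preferred model has $\nu(G)\ge c$.*

The programs we construct use existential rules very sparingly. The bodies of these rules mention only predicates that are defined from the input without existential rules. Nulls therefore never trigger the creation of further nulls, and the programs terminate. They also satisfy the weak acyclicity condition of Lanzinger et al. (2022, Appendix B).

For the upper bounds we describe the chase inside the database. The *pattern* of an atom or trigger is obtained by replacing every database constant by $*$, including those inside nulls. We write $p[\mathbf a]$ for the result of filling the occurrences of $*$ in a pattern $p$ with $\mathbf a$, from left to right.

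**Lemma 9.** *For a terminating program, only finitely many patterns of atoms and triggers occur over all certain databases. The relations $B_p=\{\mathbf a\mid p[\mathbf a]\in\mathcal B\}$ are definable in Datalog. For fixed patterns $p,t$ and index $i$, each of the statements*

- *"$t[\mathbf b]$ is a trigger",*
- *"$p[\mathbf a]$ is its $i$-th body atom",*
- *"$p[\mathbf a]$ is one of its matches"*

*is either always false or expressed by a fixed conjunction of equalities and atoms over the relations $B_{p'}$.*

A goal is classically entailed exactly when it lies in $\mathcal B$. So Lemma 9 also shows that the classical reading of a terminating program is a Datalog query.

### 4.1 Negation and Switches

We abbreviate $\mathit{Top}\otimes\mathit{Dom}(x_1)\otimes\dots\otimes\mathit{Dom}(x_k)$ by $\mathrm{dom}(x_1,\dots,x_k)$. The program $\Pi_0$ contains the following rules, for all $E\in\sigma$ and all positions $i$:
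$$E(\mathbf x)\to\mathit{Dom}(x_i),\qquad \mathit{Dom}(x)\to\mathit{Top},\qquad \mathit{Dom}(x)\to\mathit{Eq}(x,x).$$
For each $E\in\sigma\cup\{\mathit{Eq}\}$ it also contains
$$\mathrm{dom}(\mathbf x)\to\exists z\,V_E(\mathbf x,z),\qquad E(\mathbf x)\to\exists z\,V_E(\mathbf x,z),\qquad V_E(\mathbf x,z)\otimes V_E(\mathbf x,z)\to\overline E(\mathbf x).$$
Its last rule is $\overline{\mathit{Eq}}(x,x)\to\mathit{Zero}$.

For a tuple $\mathbf a$ over $\mathrm{adom}(D)$, the base contains two atoms $V_E(\mathbf a,\cdot)$ if $E(\mathbf a)$ holds, and one otherwise. Here $\mathit{Eq}$ is read as equality. The base also contains $\overline E(\mathbf a)$ and $\mathit{Zero}$. Define $\nu_0$ on this base as follows.

- If $E(\mathbf a)$ holds, both atoms $V_E(\mathbf a,\cdot)$ get $\frac12$, and $\overline E(\mathbf a)$ gets $0$.
- $\mathit{Zero}$ gets $0$.
- All other atoms get $1$.

Thus $\nu_0$ interprets $\overline E$ as the complement of $E$. An *extension* of $\Pi_0$ is a terminating program $\Pi\supseteq\Pi_0$ whose additional rules mention no $V_E$ and have no predicate of $\Pi_0$ in the head.

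**Lemma 10.** *The assignment $\nu_0$ satisfies the clauses of $\Pi_0$. On active atoms over the predicates of $\Pi_0$, every based model of an extension is at least $\nu_0$, and every preferred model equals $\nu_0$.*

The atom $\mathit{Zero}$ lies in the base but need not be true. It lets us add atoms to the base without forcing them to be true. The *switch* for a predicate $P$ consists of the rules
$$\mathrm{dom}(\mathbf x)\to\exists y\,X_P(\mathbf x,y),\qquad \mathit{Zero}\otimes\mathrm{dom}(\mathbf x,y)\to X_P(\mathbf x,y),\qquad X_P(\mathbf x,y)\otimes X_P(\mathbf x,y)\to P(\mathbf x),$$
where $X_P$ is fresh and occurs in no other head.

For each tuple $\mathbf a$ over $\mathrm{adom}(D)$, the base then contains $P(\mathbf a)$, the atoms $X_P(\mathbf a,b)$ for $b\in\mathrm{adom}(D)$, and one further atom $X_P(\mathbf a,n_{\mathbf a})$ with a null. We use two settings of these atoms, in which all values not mentioned are $0$.

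- The switch is *on* at $\mathbf a$ if $X_P(\mathbf a,n_{\mathbf a})$ and $P(\mathbf a)$ have value $1$.
- It is *off with witness $b\in\mathrm{adom}(D)$* if $X_P(\mathbf a,n_{\mathbf a})$ and $X_P(\mathbf a,b)$ have value $\frac12$.

**Lemma 11.** *If $\mathit{Zero}$ has value $0$, both settings satisfy the clauses of the switch at $\mathbf a$. If a based model of an extension containing the switch has $\nu(X_P(\mathbf a,b))=0$ for all $b\in\mathrm{adom}(D)$, then $\nu(P(\mathbf a))=1$.*

### 4.2 Capturing Least Fixed-Point Logic

A switch can be turned off only with the help of a witness. If only counterexamples may serve as witnesses, the switch computes a universal quantifier.

*Proof of Theorem 7.* The condition in the theorem says that $\deg(G)>0$.

**From programs to LFP.** If $G\notin\mathcal B$, then $\deg(G)=0$. This case is definable by Lemma 9, so assume $G\in\mathcal B$. Let $N$ be the set of literals that have a bound of the form $(0,b)$. By Theorem 5, $\deg(G)>0$ exactly when $N$ contains an atom and its negation.

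First components of bounds are non-negative. So $N$ is the least set that contains $G$ and all $\neg A$ with $A\in D$, and that satisfies the following for every trigger with body atoms $A_1,\dots,A_n$.

- If all $\neg A_j$ are in $N$, $H$ is a match, and every other match is in $N$, then $\neg H\in N$.
- If $\neg A_j\in N$ for all indices $j\ne i$, and every match is in $N$, then $A_i\in N$.

Represent $N$ by the relations $\{\mathbf a\mid p[\mathbf a]\in N\}$ and $\{\mathbf a\mid\neg p[\mathbf a]\in N\}$, for the finitely many atom patterns $p$. By Lemma 9, the conditions above are first-order over these relations and the $B_p$, and their premises are positive in $N$. Hence $N$ is defined by a simultaneous least fixed point over Datalog-definable relations. The query is therefore in LFP.

**From LFP to programs.** Let $Q$ be defined by $\exists u\,[\mathrm{lfp}_{R,\mathbf x}\,\varphi](u,\dots,u)$ as in (F1). We may assume that $\varphi$ is in negation normal form, has no vacuous quantifiers, and has exactly the free variables $\mathbf x$.

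For each subformula $\psi$ with free variables $\mathbf v$, take a fresh predicate $P_\psi$, and let $[\psi]$ denote the atom $P_\psi(\mathbf v)$. For a literal $\psi$, let $\psi'$ be the atom obtained by writing $\mathit{Eq}$ for equality and $\overline E$ for $\neg E$. Extend $\Pi_0$ by the following rules.

| Form of $\psi$ | Rules |
|---|---|
| literal | $\psi'\to[\psi]$ |
| $\alpha\wedge\beta$ | $[\alpha]\otimes[\beta]\to[\psi]$ |
| $\alpha\vee\beta$ | $[\alpha]\otimes\mathrm{dom}(\mathbf v)\to[\psi]$ and $[\beta]\otimes\mathrm{dom}(\mathbf v)\to[\psi]$ |
| $\exists y\,\alpha$ | $[\alpha]\to[\psi]$ |
| $\forall y\,\alpha$ | the switch for $P_\psi$, and $X_{P_\psi}(\mathbf v,y)\otimes[\alpha]\to G$ |

Finally, add $[\varphi]\to R(\mathbf x)$ and $R(u,\dots,u)\to G$. All atoms of the base over $R$ and the $P_\psi$ are active. Let $R^*$ be the least fixed point of $\varphi$ on $D$.

Suppose that $D\in Q$ and that a based model $\nu$ has $\nu(G)=0$. Let $R'$ be any relation such that $\nu(R(\mathbf a))=1$ for all $\mathbf a\in R'$. We show by induction on $\psi$ that
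$$(D,R')\models\psi(\mathbf a)\quad\text{implies}\quad\nu(P_\psi(\mathbf a))=1.$$
For literals this follows from Lemma 10 and the choice of $R'$. The steps for $\wedge$, $\vee$ and $\exists$ are immediate from the rules.

Let $\psi=\forall y\,\alpha$ hold at $\mathbf a$. By induction, $[\alpha]$ has value $1$ at $(\mathbf a,b)$ for every $b\in\mathrm{adom}(D)$. The rule with head $G$ then gives $\nu(X_{P_\psi}(\mathbf a,b))\le\nu(G)=0$. So $\nu(P_\psi(\mathbf a))=1$ by Lemma 11.

Applying this to the successive stages of the fixed point shows that $\nu(R(\mathbf a))=1$ for all $\mathbf a\in R^*$. Since $D\in Q$, the last rule gives $\nu(G)=1$, a contradiction. Hence $\deg(G)>0$.

Now suppose that $D\notin Q$. Extend $\nu_0$ to the base as follows.

- Give $R(\mathbf a)$ and $P_\psi(\mathbf a)$ the Boolean values of $R(\mathbf a)$ and $\psi(\mathbf a)$ in $(D,R^*)$.
- For $\psi=\forall y\,\alpha$, turn the switch on where $\psi$ holds. Elsewhere, turn it off with a counterexample to $\alpha$ as witness.
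- Give $G$ the value $0$.

The clauses of $\Pi_0$ and of the switches hold by Lemmas 10 and 11. Since $y$ occurs in $[\alpha]$, the rule $X_{P_\psi}(\mathbf v,y)\otimes[\alpha]\to G$ has triggers only with $y\in\mathrm{adom}(D)$. In each of them one body atom has value $0$. The remaining rules involve only Boolean values. They hold because $R^*$ is a fixed point that contains no tuple $(u,\dots,u)$. So this is a based model, and $\deg(G)=0$. ∎

The theorem has consequences that are hard to see from the syntax. The queries "$\deg(G)>0$" of terminating programs are closed under complement, and they include every query of stratified Datalog. On the other hand, they do not include the parity of a unary relation, although the degree in Example 6 determines the size of that relation.

### 4.3 Capturing NP

The atoms $X_P(\mathbf a,b)$ with $b\in\mathrm{adom}(D)$ are active. Turning a switch off thus lowers one active atom and raises another, so preferred models can use switches to guess.

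*Proof of Theorem 8.* **(2) and (3) each imply (1).** By Lemma 9, the polytope of based models has a description that is computable in polynomial time. Let $\nu$ be preferred, and let $\Phi$ be the face that contains $\nu$ in its relative interior.

Every $\mu\in\Phi$ is preferred, by a standard argument of multi-objective linear programming (cf. Yu and Zeleny 1975). Write $\nu=\lambda\mu+(1-\lambda)\mu''$ with $0<\lambda\le1$ and $\mu''\in\Phi$. A based model $\mu'<_a\mu$ would give $\lambda\mu'+(1-\lambda)\mu''<_a\nu$, which is impossible.

Some vertex of $\Phi$ gives $G$ a value of at least $\nu(G)$, and vertices have polynomial bit size. It therefore suffices to guess a based model $\mu$ of polynomial size, check $\mu(G)$, and check that $\mu$ is preferred. The last check is a linear program. It verifies that $\mu$ minimises the sum of the active atoms among the based models $\mu'\le_a\mu$.

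**(1) implies (2) and (3).** By (F2), let $Q$ be defined by
$$\exists\mathbf S\,\forall\mathbf x\,\exists\mathbf y\,(\gamma_1\vee\dots\vee\gamma_k),$$
where the $\gamma_i$ are conjunctions of literals and $\mathbf x$ is non-empty.

Extend $\Pi_0$ by switches for two fresh predicates $S^+$ and $S^-$, for every $S\in\mathbf S$. Obtain $\gamma_i'$ from $\gamma_i$ by writing $\otimes$ for $\wedge$, $S^+$ for $S$ and $S^-$ for $\neg S$, and by translating the other literals as in Section 4.2. Add the rules
$$S^+(\mathbf v)\otimes S^-(\mathbf v)\to F\quad(S\in\mathbf S),\qquad\gamma_i'\otimes\mathrm{dom}(\mathbf x,\mathbf y)\to T(\mathbf x)\quad(1\le i\le k).$$
The nullary atom $F$ detects inconsistent guesses. The following rules check that $T$ holds everywhere:
$$
\begin{gathered}
\mathit{Top}\to\exists z\,M(z),\qquad \mathit{Top}\to\exists\mathbf x\,\exists z\,W(\mathbf x,z),\qquad \mathit{Zero}\otimes\mathrm{dom}(\mathbf x)\otimes M(z)\to W(\mathbf x,z),\\
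W(\mathbf x,z)\otimes T(\mathbf x)\to F,\qquad W(\mathbf x,z)\otimes W(\mathbf x,z)\to G.
\end{gathered}
$$
The base contains a single atom $M(m)$, where $m$ is a null. Its atoms over $W$ are the $W(\mathbf a,m)$, for all tuples $\mathbf a$ over $\mathrm{adom}(D)$, and one atom $W_0$ whose arguments are all nulls. None of these atoms is active. All atoms over $T$ are active, so $W_0$ occurs in no trigger of a rule with head $F$.

We prove two claims, which together give (2) and (3).

*Claim A. If $D\in Q$, then some preferred model has $\nu(G)=1$.*

Choose witnessing relations $S^*$, and extend $\nu_0$ to an assignment $\mu$ as follows.

- The switch for $S^+$ is on at the tuples of $S^*$ and off elsewhere. The switch for $S^-$ is set the opposite way. Witnesses are arbitrary.
- $M(m)$, $W_0$, $G$ and all atoms of the base over $T$ get $1$.
- $F$ and all $W(\mathbf a,m)$ get $0$.

All clauses hold, so Lemma 1 gives a preferred model $\nu\le_a\mu$. Then $\nu(F)=0$. Wherever a switch is on in $\mu$, its active atoms $X_P(\mathbf a,b)$ have value $0$ in $\nu$ as well. By Lemmas 10 and 11, the translation of every literal that is true in $(D,\mathbf S^*)$ has value $1$ in $\nu$.

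It follows that $\nu(T(\mathbf a))=1$ for all $\mathbf a$. Since $\nu(F)=0$, all $W(\mathbf a,m)$ have value $0$. This forces $\nu(W_0)=1$ and hence $\nu(G)=1$.

*Claim B. If a preferred model has $\nu(G)>0$, then $D\in Q$.*

Put $f=\nu(F)$. By Lemma 10, $\nu(\mathit{Zero})=0$, and the translated input literals and (in)equalities have their correct Boolean values.

We first show that $\nu(T(\mathbf a))>\frac12+f$ for every $\mathbf a$. Suppose this fails at $\mathbf a$. Change $W(\mathbf a,m)$ and $W_0$ to $\frac12$, and change $G$ and all other atoms over $W$ to $0$. The four rules that mention $W$ still hold. In particular, $\frac12+\nu(T(\mathbf a))-1\le f$. No other rule mentions $W$ or $G$. The only active atom that changed is $G$, and it decreased. This contradicts the preferredness of $\nu$.

Next, $\nu(T(\mathbf a))$ equals the largest body value among the triggers with head $T(\mathbf a)$. Otherwise we could lower it to that value, since $T$ occurs in the head of no existential rule. So for every $\mathbf a$ there are $\mathbf b$ and $i$ such that $\gamma_i'(\mathbf a,\mathbf b)$, and hence each of its conjuncts, has value greater than $\frac12+f$.

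Define $S^*=\{\mathbf d\mid\nu(S^+(\mathbf d))>\frac12+f\}$. If $\nu(S^-(\mathbf d))>\frac12+f$, then $\mathbf d\notin S^*$, since otherwise
$$\nu(S^+(\mathbf d)\otimes S^-(\mathbf d))>2f\ge\nu(F).$$
Therefore every literal of $\gamma_i(\mathbf a,\mathbf b)$ is true in $(D,\mathbf S^*)$, and $D\in Q$. ∎

Lanzinger et al. (2022) leave open how preferred models should be compared with each other. Theorem 8 limits one natural answer. Finding a preferred model that maximises a given atom is NP-hard, even for a fixed terminating program on certain data.

### 4.4 Fixed Thresholds

Theorem 7 asks only for a positive degree. Unlike in Theorem 8, this cannot be replaced by a fixed threshold. Let $\mathcal T_c$ be the class of queries "$\deg(G)\ge c$" of terminating programs.

**Proposition 12.** *For every rational $c\in(0,1]$, the class $\mathcal T_c$ contains semipositive Datalog and is contained in stratified Datalog with two strata.*

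By (F4), every $\mathcal T_c$ captures PTIME on ordered databases. By (F3), some LFP query belongs to no $\mathcal T_c$. Every terminating program that expresses this query as in Theorem 7 must therefore entail its goal with arbitrarily small positive degrees.

All these effects depend on the restriction to the base. To see this, let $0<\varepsilon<1$ and add $\lceil1/\varepsilon\rceil$ fresh constants to $\mathrm{adom}(D)$. Give value $1$ to the facts derivable from $D$ by the non-existential rules, and value $\varepsilon$ to all other atoms over the enlarged domain. Give value $0$ to all remaining atoms. Every existential head over the enlarged domain then has value $1$, and the result is a $1$-fuzzy model. So if all models were admitted, existential rules would have no influence on the infimum of $\nu(G)$ for certain data.

## 5 Conclusion & Outlook

On certain data and with a terminating chase, MV-Datalog± is far from classical, but its behaviour can be described exactly. Entailed degrees are zero or unit fractions. Positive degree in all preferred models captures LFP, and positive degree in some preferred model captures NP. Deciding entailment needs no linear programming, even when the data is uncertain.

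The capture results assume $K=1$, and we have not determined the corresponding classes for $K<1$. We have also only placed the classes $\mathcal T_c$ between two variants of Datalog. Finally, when the threshold is part of the input, entailment gives access to the integer $1/\deg(G)$, which can count. It would be interesting to know which integer-valued queries arise in this way.

## Appendix A Proof Details

*Proof of Lemma 1.* A grounding with a body atom outside $\mathcal B$ has body value $0$ and is satisfied. For a trigger, let $\alpha$ be the sum of the negative literals of its clause, and let $\beta$ be the sum of its matches. The ground rule has value
$$\min\{1,\ \min\{1,\alpha\}+\min\{1,\beta\}\}=\min\{1,\alpha+\beta\}.$$
This is at least $K$ exactly when $\alpha+\beta\ge K$.

The based models $\nu\le_a\mu$ form a non-empty compact set. Any member that minimises the sum of the active atoms is preferred. ∎

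*Proof of Corollary 4.* For a given $v$, we compute the function $u$ from the proof of Theorem 3 and test whether $u(\ell)+u(\neg\ell)\ge1$ for all $\ell$. The value produced by rule 3 of Definition 2 is monotone in its arguments and at least as large as each of them. Under these conditions, the algorithm of Knuth (1977) computes the least derivable values by settling literals in non-decreasing order.

For each clause, we maintain the number of unsettled occurrences and the sum of the settled ones. When one occurrence remains, we offer a value to its negation. When none remains, we offer a value to the negation of every occurrence, using one subtraction each. This takes $O(s)$ priority queue operations in total. With $v=1$, the test decides whether a based model, and hence a preferred model, exists.

Assume that one exists. The cases $G\notin\mathcal B$ and $c\notin(0,1]$ are trivial. Otherwise let $q$ be a common denominator of $c$, $K$ and the degrees in $\tau$, and put $v=cq/(q+1)<c$. We claim that $\deg(G)\ge c$ exactly when the test fails for $v$.

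If $\deg(G)\ge c$, the test fails by Theorem 3. Conversely, let $(a,b)$ be a conflict with $a+bv<1$. Then $b\ge1$, because a based model exists. Moreover,
$$a+bc\le(a+bv)\,\frac{q+1}{q}<1+\frac1q.$$
Since $a+bc$ is a multiple of $1/q$, we obtain $a+bc\le1$. Hence $\deg(G)\ge(1-a)/b\ge c$. ∎

*Proof of Lemma 9.* Let $D_*$ consist of the facts $E(*,\dots,*)$ for $E\in\sigma$. The program has no constants. So, by induction on the chase, replacing all constants by $*$ maps the base of any $D$ into the base of $D_*$, and it maps triggers to triggers. The base of $D_*$ is finite, so there are finitely many patterns.

For each trigger pattern, fill its occurrences of $*$ with distinct variables and apply the resulting substitution to the Skolemised rule. Then replace every atom $p[\mathbf w]$ by $B_p(\mathbf w)$. This gives a safe Datalog rule whose applications correspond exactly to the triggers with that pattern. Together with the rules $E(\mathbf x)\to B_{E(*,\dots,*)}(\mathbf x)$, these rules define the relations $B_p$.

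Each of the three statements asserts that certain atoms lie in $\mathcal B$ and that certain terms are equal. For a match, the term at each position of a body variable must be the one prescribed by the trigger. The terms at positions of the same existential variable must also agree. Two terms are equal exactly when their patterns agree and corresponding constants are equal. ∎

*Proof of Lemma 10.* The matches of every existential trigger of $\Pi_0$ sum to $1$ under $\nu_0$. The body $V_E\otimes V_E$ has value $0$ if $E(\mathbf a)$ holds, and otherwise its head has value $1$. The remaining rules of $\Pi_0$ hold by inspection.

An extension has the same base as $\Pi_0$ over the predicates of $\Pi_0$. In any of its based models, the facts of $D$, $\mathit{Top}$, and all $\mathit{Dom}(a)$ and $\mathit{Eq}(a,a)$ have value $1$. If $E(\mathbf a)$ fails, the only atom $V_E(\mathbf a,\cdot)$ must have value $1$, and so must $\overline E(\mathbf a)$. All other active atoms have value $0$ under $\nu_0$. This proves the lower bound.

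Given a preferred model, replace its values by those of $\nu_0$ on all atoms over the predicates of $\Pi_0$. The clauses of $\Pi_0$ then hold. In the other clauses, such atoms occur only negatively and only if they are active. Their values have not increased, so those clauses hold as well. By preferredness, no active atom has changed. ∎

*Proof of Lemma 11.* In both settings, the atoms $X_P(\mathbf a,\cdot)$ sum to $1$, so the first rule holds. The second rule has a body of value $0$. The third rule has a head of value $1$ when the switch is on, and a body of value $0$ when it is off.

For the second statement, $\mathrm{dom}(\mathbf a)$ has value $1$ by Lemma 10. The first rule therefore forces $\nu(X_P(\mathbf a,n_{\mathbf a}))=1$, and the third rule gives $\nu(P(\mathbf a))=1$. ∎

*Proof of Proposition 12.* Given a semipositive Datalog program, replace $\wedge$ by $\otimes$ and translate input literals and (in)equalities as in Section 4.2. Add $\mathrm{dom}$ of all variables of a rule to its body, and add $\Pi_0$. By Lemma 10 and induction, every fact of the classical least model has value $1$ in every based model. Conversely, $\nu_0$ together with the Boolean values of the least model, restricted to the base, is a based model. So $\deg(G)$ is $1$ if the goal is derived and $0$ otherwise.

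For the upper bound, let $k=\lfloor1/c\rfloor$. By Theorem 5, $\deg(G)\ge c$ exactly when $G\in\mathcal B$ and there is a conflict $(0,b)$ with $b\le k$. Such a conflict is built only from bounds $(0,b')$ with $b'\le k$.

Every bound $(0,b')$ of an unnegated atom has $b'\ge1$, by (1) applied to the based model that is $1$ on all of $\mathcal B$. Hence rule 3 of Definition 2 is only needed for triggers with at most $k+1$ matches.

The first stratum computes the relations $B_p$. For every trigger pattern and every $j\le k+1$, it also computes the triggers that have more than $j$ matches. By Lemma 9, this needs only Datalog with inequalities.

The second stratum has one predicate for every atom pattern, sign and $b'\le k$. It records the literals that have the bound $(0,b')$. Rules 1 and 2 of Definition 2 translate directly. To apply rule 3, a Datalog rule names a trigger and $j\le k+1$ pairwise distinct matches of it. It uses a negated atom of the first stratum to state that there are no more than $j$ matches, and it lists the required bounds of all occurrences but one. There are finitely many choices of patterns and bounds, so finitely many rules suffice. Further rules check that $G\in\mathcal B$ and that some atom and its negation have bounds whose second components sum to at most $k$. ∎
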